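# The Price of Geometric Fidelity in Piecewise Convex Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a Sobolev ball of order $m$ is estimated from $n$ equispaced measurements with Gaussian noise. The estimate is required to have no more sign changes in its $\ell$-th derivative than the function has. We show that this requirement has a first order cost in mean square error for every estimator of bounded roughness, even when the true number of sign changes is supplied. For $1\le \ell<m$, no such estimator uniformly matches the unconstrained smoothing spline. For $m\ge\ell+3$, none attains Pinsker's minimax constant. The roughness bound is needed only when $m$ is large compared with $\ell$. The functions responsible depend on $n$, and their number of sign changes is at most an arbitrarily small multiple of $n^{1/(2m+1)}$.

## §1. Introduction

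The thesis of this article is that a correct shape constraint can be more expensive to obey than to ignore. We observe
$$
y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$
where the $\epsilon_i$ are independent standard normal variables and $f$ lies in
$$
W=\{f\in W_{m,2}[0,1]:\ \|f^{(m)}\|^2\le Q\}.
$$
Unmarked norms are $L_2$ norms. Riedel [14] asks that an estimate have *geometric fidelity*, meaning that it reproduce the change points of convexity of $f$. We impose a weak form of this requirement: the estimate should not have more change points than $f$, wherever it places them.

Fix $\ell\ge1$. The number of change points of $\ell$-convexity, $K(f)$, is the number of sign changes of $f^{(\ell)}$. It counts extrema for $\ell=1$ and inflection points for $\ell=2$. For general $f\in L_2$, $K(f)$ is the supremum of the $k$ for which the distribution $f^{(\ell)}$ takes strictly alternating signs on $k+1$ nonnegative test functions with successive disjoint supports. We put $K(f)=0$ if $f^{(\ell)}=0$.

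When the locations of the change points are known, the constraint is a convex cone, and imposing it can only help (Utreras [17]). When only their number is known, the constraint is a union of cones, and Riedel points out that this argument is lost. He proposes a two stage estimator intended to retain both the optimal amount of smoothing and the correct shape [14, 15]. We ask whether any estimator can do so uniformly over $W$.

There are two natural benchmarks. The first is the smoothing spline
$$
\tilde f_\lambda=\operatorname{argmin}_g\ \frac1n\sum_i\big(y_i-g(i/n)\big)^2+\lambda\|g^{(m)}\|^2 . \tag{1.2}
$$
The second is the minimax risk over $W$, which by Pinsker [13] and Nussbaum [12] is asymptotic to
$$
P_n=\big((2m+1)Q\big)^{1/(2m+1)}\Big(\frac{m\,\sigma^2}{\pi(m+1)\,n}\Big)^{2m/(2m+1)} . \tag{1.3}
$$

Our main result, Theorem 4, gives a negative answer for the spline whenever $m\ge\ell+1$, and for $P_n$ whenever $m\ge\ell+3$. If an estimator comes uniformly within $cn^{-2m/(2m+1)}$ of the benchmark, then at some $f\in W$ it has at least $cn^{1/(2m+1)}$ false change points. This holds in expectation and with high probability, and it remains true if the estimator is told $K(f)$.

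In general we assume that ${\bf E}\|\hat f^{(m)}\|^2$ is bounded. No such assumption is needed if
$$
(2\ell-1)(s-2\ell-1)<8(2\ell+1), \tag{1.4}
$$
where $s=2m$ for the spline and $s=m$ for $P_n$. Thus the result holds for all estimators in the case of extrema and the cubic spline. For Pinsker's constant it holds for all estimators when $\ell=1$, $4\le m\le26$, and when $\ell=2$, $5\le m\le18$.

Earlier work is mainly on the positive side. Convergence rates with a known number of change points are given in [1, 7, 9]. Procedures that minimize the number of features are studied in [3, 4], and [5] explains why guarantees on such counts must be one sided. Splines under a convex shape constraint are analyzed in [11]. False change points of particular linear smoothers are counted in [10, 14, 15]. A gap between estimators confined to a model and unrestricted ones is known in misspecified density selection [2]. We know of no earlier lower bound showing such a gap for a correctly specified number of extrema or inflection points.

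The proof uses a Gaussian prior under which $f^{(\ell)}$ has many sharp peaks with heights near zero. A rapidly oscillating change in the law of these heights makes positive peaks less frequent, yet is almost invisible through the noise. The Bayes estimate therefore keeps its positive peaks while the true function loses some, and removing the surplus adds to the risk.

## §2. Indistinguishable priors

Let $H$ be a Euclidean space of dimension $d$. We observe $Y=F+Z$, where $Z$ is standard normal in $H$ and independent of $F$. Estimators may be randomized and may take values in a Hilbert space containing $H$.

Let $\Gamma=N(b,S)$ be a Gaussian prior with $S+I\le vI$. Its Bayes estimate and Bayes risk are
$$
\mu(y)=b+S(I+S)^{-1}(y-b),\qquad R_\Gamma=\operatorname{tr}S(I+S)^{-1}.
$$
We compare a prior $\nu$ having finite second moments with $\Gamma$ after adding half of the noise:
$$
{\cal I}(\nu)={\rm KL}\big(\nu*N(0,I/2)\,\big|\,\Gamma*N(0,I/2)\big),
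$$
where KL is the Kullback–Leibler divergence.

**Theorem 1.** [Talagrand, 16] *If $P_0$ is Gaussian with covariance at most $vI$, then any law $P$ has a coupling $(X,X_0)$ with $P_0$ such that ${\bf E}\|X-X_0\|^2\le2v\,{\rm KL}(P|P_0)$.*

**Theorem 2.** *Let $F\sim\nu$ and $x=4\sqrt{v\,{\cal I}(\nu)}$. On an enlarged probability space there is $Y^\circ\sim N(b,S+I)$ with ${\bf E}\|Y-Y^\circ\|^2\le x^2$ such that every estimator satisfies*
$$
{\bf E}\|\hat F-F\|^2\ \ge\ R_\Gamma+\tfrac12{\bf E}\|\hat F-\mu(Y^\circ)\|^2-2x\sqrt d-2x^2 . \tag{2.1}
$$

**Proof:** Split $Z=Z_1+Z_2$ into independent halves and put $X=F+Z_1$. By the chain rule, ${\cal I}(\nu)$ is the divergence between the two laws of $Y$ plus the mean divergence between the two conditional laws of $X$ given $Y$.

Theorem 1 applied to the first term gives $Y^\circ$ with ${\bf E}\|Y-Y^\circ\|^2\le2v{\cal I}(\nu)$. Under $\Gamma$, the conditional law of $X$ is Gaussian with covariance at most $I/2$. By Theorem 1 again, the two conditional means of $X$ differ by at most ${\cal I}(\nu)$ in mean square.

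For any prior, symmetry between $Z_1$ and $Z_2$ gives ${\bf E}[F|Y]=2{\bf E}[X|Y]-Y$. Hence the Bayes estimate $\mu_\nu$ satisfies ${\bf E}\|\mu_\nu(Y)-\mu(Y)\|^2\le4{\cal I}(\nu)$. Both $\mu(y)$ and $y-\mu(y)$ are contractions, so
$$
{\bf E}\|\mu_\nu(Y)-\mu(Y^\circ)\|^2\le x^2,\qquad 
{\bf E}\|(Y-\mu_\nu(Y))-(Y^\circ-\mu(Y^\circ))\|^2\le x^2 .
$$
Since $Y-\mu_\nu(Y)={\bf E}[Z|Y]$, orthogonality gives
$$
{\bf E}\|\hat F-F\|^2=d-{\bf E}\|Y-\mu_\nu(Y)\|^2+{\bf E}\|\hat F-\mu_\nu(Y)\|^2 .
$$
The subtracted term is at most $(\sqrt{d-R_\Gamma}+x)^2$. The last term is at least $\frac12{\bf E}\|\hat F-\mu(Y^\circ)\|^2-x^2$. ∎

Let $\phi$ be the standard normal density. For a frequency $q$ and a threshold $z$, define the probability density
$$
\phi_z(t)=c_z^{-1}\big(1-\sin q(t-z)\big)\phi(t),\qquad c_z=1+e^{-q^2/2}\sin qz .
$$

**Lemma 1.** *For all large $q$ and all real $z$, we have $\phi_z\le3\phi$,*
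$$
{\rm KL}\big(\phi_z*N(0,1/2)\,\big|\,N(0,3/2)\big)\le Ce^{-q^2/6}, \tag{2.2}
$$
$$
\int_{z-1/(20q)}^\infty\phi_z\ \le\ \int_{z+1/(2q)}^\infty\phi\ +\ Ce^{-q/3}. \tag{2.3}
$$

**Proof:** The first bound is clear. The likelihood ratio in (2.2) at the point $t$ is $c_z^{-1}\big(1-e^{-q^2/6}\sin q(2t/3-z)\big)$, which gives (2.2).

For $|z|>\sqrt q$, (2.3) follows from the normal tail bound. Let $|z|\le\sqrt q$ and put $\iota(z)=\int_0^\infty\phi(z+t)\sin qt\,dt$. For $z\ge0$, two integrations by parts give
$$
|\iota(z)-\phi(z)/q|\le q^{-2}\int_z^\infty|\phi''|\le Cq^{-2}(1+z)\phi(z).
$$
Also $|\iota(z)-\iota(-z)|\le e^{-q^2/2}$. Hence $\iota(z)=(1+o(1))\phi(z)/q$ uniformly. On $[z-1/q,z+1/q]$ we have $\phi=(1+o(1))\phi(z)$. Therefore $c_z$ times the left side of (2.3) is at most
$$
\int_z^\infty\phi-\big(\tfrac9{10}-o(1)\big)\phi(z)/q\ \le\ \int_{z+1/(2q)}^\infty\phi .
$$
Division by $c_z$ completes the proof. ∎

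Oscillating perturbations are a standard tool in deconvolution [6]. Priors that nearly agree after adding noise are used for nonsmooth functionals in [8]. Here the threshold $z$ will be chosen separately at each peak of a random function.

## §3. Change points near a sharp peak

Let $1\le\ell<m$. We work on $[0,T]$ with $T=2\pi LJ$, where $L$ is large and the integer $J$ is larger than some $J_0(L)$. Let $H\subset L_2[0,T]$ be the space of real $T$-periodic trigonometric polynomials with frequencies $|\omega|\le\Omega$, where $\Omega\ge1$. The covariance $S$ is a Fourier multiplier, given by an even continuous function $S(\omega)\ge0$ with $S\ge1$ on $[0,1/2]$.

Fix a small $\delta>0$. The quantities $\Omega$, $S$, a height $\Theta$, a curvature $\kappa$ and a tolerance $0<\eta\le1$ depend on $L$ but not on $J$. We assume that $\Omega$, $\max S$, $\kappa$ and $1/\eta$ are bounded by a fixed power of $L$, and that
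$$
\begin{gathered}
\int_0^\Omega\omega^{2\ell}S\le L^{-\delta}\Theta^2,\qquad
\int_0^1\omega^{2\ell+4}S\le L^{-\delta}\kappa^2,\\
1+\int_1^\Omega\omega^{2\ell+2}S\le L^{-5\delta}\kappa,\qquad 
\Theta\le L^{2-\delta}\kappa .
\end{gathered}\tag{3.1}
$$
Constants $C$ do not depend on $L$ or $J$. We write $O(L^{-\infty})$ for a quantity that decays faster than every power of $L$, uniformly in $J\ge J_0(L)$.

Fix a real Schwartz function $\psi$ whose Fourier transform is supported in $[-1/2,1/2]$, with $\int\psi^2=1/2$ and $\alpha=\psi^{(\ell)}(0)>0$. Put
$$
q=L^\delta,\qquad h=\frac{\alpha}{20q},\qquad w=\sqrt{h/\kappa},\qquad D=\sqrt\kappa\,L^{-2\delta}.
$$
The prior mean $b\in H$ is the sinusoid with $b^{(\ell)}(t)=-\kappa L^2\cos(t/L)$.

Divide $[0,T]$ into $J$ cells ${\cal C}_j$ of length $2\pi L$, and let ${\cal M}_j$ be the central subinterval of ${\cal C}_j$ of length $2L$. For $F\in H$ write $F=F_{\rm lo}+F_{\rm hi}$, where $F_{\rm lo}$ carries the frequencies $|\omega|\le1$. Define
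$$
G_F=F^{(\ell)}-\kappa L^2,\qquad \theta_j(F)=\max_{{\cal M}_j}G_F ,
$$
and let $\tau_j(F)$ be the leftmost maximizer of $F_{\rm lo}^{(\ell)}$ on ${\cal M}_j$. Thus $G_b$ has a peak of height zero at the center of each cell. We call a cell *regular* for $F$ if throughout that cell
$$
|(F_{\rm lo}-b)^{(\ell)}|+|F_{\rm hi}^{(\ell)}|\le\Theta,\qquad
|(F_{\rm lo}-b)^{(\ell+2)}|\le\kappa/25,\qquad |F_{\rm hi}^{(\ell+1)}|\le D. \tag{3.2}
$$

**Lemma 2.** *Let $L$ be large and let ${\cal C}_j$ be regular for $F$.*

*(a) $|\theta_j(F)|\le\Theta$, and $G_F\le-\kappa L^2/3$ on ${\cal C}_j\setminus{\cal M}_j$.*

*(b) There is a subinterval of ${\cal M}_j$, called the cap, on which $G_F$ has total variation at most $20L^{-4\delta}$. Within ${\cal M}_j$, $G_F$ increases strictly before the cap and decreases strictly after it.*

*(c) $G_F\ge\theta_j(F)-2h$ on a subinterval of ${\cal M}_j$ of length $w$.*

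*(d) If $V\in H$ and $|V^{(\ell+1)}|\le D$ on ${\cal C}_j$, then*
$$
|\theta_j(F+V)-\theta_j(F)-V^{(\ell)}(\tau_j(F))|\le4L^{-4\delta}.
$$

**Proof:** We use $0.54<\cos1<0.55$ and $\Theta=o(\kappa L^2)$. These give (a), and they show that $\tau=\tau_j(F)$ is interior to ${\cal M}_j$. On ${\cal M}_j$ we have $-2\kappa\le F_{\rm lo}^{(\ell+2)}\le-\kappa/2$, so
$$
-\kappa(t-\tau)^2-D|t-\tau|\ \le\ G_F(t)-G_F(\tau)\ \le\ -\tfrac\kappa4(t-\tau)^2+D|t-\tau| . \tag{3.3}
$$
Take the cap to be $\{t\in{\cal M}_j:|t-\tau|\le2D/\kappa\}$. On it $|G_F'|\le5D$, and on the rest of ${\cal M}_j$ the derivative has the sign of $\tau-t$. This proves (b).

By (3.3), $0\le\theta_j(F)-G_F(\tau)\le D^2/\kappa=L^{-4\delta}$. The lower bound in (3.3) then gives (c), because $\kappa w^2=h$ and $Dw=o(h)$. Replacing $D$ by $2D$ in (3.3) gives $0\le\theta_j(F+V)-G_F(\tau)-V^{(\ell)}(\tau)\le4L^{-4\delta}$, and (d) follows. ∎

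Call a random $V\in H$ *tame* if its frequencies are at most $1/2$ and $\sup_t{\bf E}|V^{(i)}(t)|^r\le C_{i,r}$ for all $i$ and $r$.

**Lemma 3.** *Let $X$ be centered Gaussian with a multiplier covariance at most $S$, and let $V$ be tame. With probability $1-O(L^{-\infty})$, a given cell is regular for $b+X+V$ and $|V^{(\ell+1)}|\le D$ on it. The last bound also holds if $V$ is centered Gaussian with multiplier at most $\min(1,S)$.*

**Proof:** The pointwise variances of the Gaussian terms are bounded by Riemann sums for the integrals in (3.1). By (3.1), each of $\Theta$, $\kappa$, $D$ is at least $L^{\delta/2}/C$. Let $g$ be any one of the functions to be bounded, divided by its threshold. Then $g(t)$ has $r$-th moment norm at most $C_rL^{-\delta/2}$, and $g'(t)$ has $r$-th moment norm at most $C_rL^C$. Now
$$
\sup_{{\cal C}_j}|g|^r\le\int_{{\cal C}_j}\big(|g|^r+r|g|^{r-1}|g'|\big).
$$
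The right side has mean at most $C_rL^{1+C-(r-1)\delta/2}$. Apply Markov's inequality with $r$ arbitrarily large. ∎

The next lemma gives the cost of removing peaks.

**Lemma 4.** *Let $|a|\le2\Theta$, $0<u<h$ and*
$$
p(t)=-(\kappa L^2+a+u)\,t^\ell/\ell!\,. \tag{3.4}
$$
*Suppose $F\in H$ has $M$ regular cells with $\theta_j(F)>a+4h$. For $0<\rho\le1$ and $g\in W_{m,2}[0,T]$,*
$$
K(F+g+p)\ \ge\ 2M-1-Ch^{-2}\big(\rho^{-2\ell-1}\|g\|^2+\rho^{2m-2\ell-1}\|g^{(m)}\|^2\big). \tag{3.5}
$$
*For $\rho=w$, this holds for all $g\in L_2$ without the term in $g^{(m)}$.*

**Proof:** Note that $(F+p)^{(\ell)}=G_F-a-u$. By Lemma 2, each of the $M$ cells contains an interval of length $w$ on which this function is at least $h$, followed by one on which it is at most $-h$. Call the cell lost if $(F+g+p)^{(\ell)}$ is a nonpositive distribution on the first interval or a nonnegative one on the second. If $M'$ cells are lost, then $K(F+g+p)\ge2(M-M')-1$.

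In a lost cell, one of $\pm g^{(\ell)}$ is at least $h$ on an interval of length $w$. Testing against a rescaled nonnegative bump gives $h^2\le Cw^{-2\ell-1}\int_{{\cal C}_j}g^2$. If $g\in W_{m,2}$, Sobolev's inequality on an interval of length $\rho$ gives
$$
h^2\le C\int_{{\cal C}_j}\big(\rho^{-2\ell-1}g^2+\rho^{2m-2\ell-1}|g^{(m)}|^2\big).
$$
Summing over the lost cells bounds $M'$. ∎

## §4. Number of false change points

We keep the assumptions of §3 and let $\Gamma=N(b,S)$. Put
$$
e=\frac1\pi\int_0^\Omega\omega^{2m}S+\frac12\kappa^2L^{4+2\ell-2m},\qquad \Delta=\frac{hJ}{4\Theta}.
$$
Under $\Gamma$, $e$ is the limit of $\|F^{(m)}\|^2/T$ as $J\to\infty$.

**Theorem 3.** *For large $L$ and $J\ge J_0(L)$, there are a polynomial $p$ of the form (3.4), an integer $k\le2J$ and a prior $\nu$ on $H$ such that ${\cal I}(\nu)=T\,O(L^{-\infty})$ and, $\nu$-almost surely,*
$$
K(F+p)=k,\qquad \|F^{(m)}\|^2\le(e+\eta)T. \tag{4.1}
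$$
*For any estimator put $\hat K=K(\hat F+p)$ and ${\cal E}={\bf E}\|\hat F-F\|^2-R_\Gamma$, where $F\sim\nu$. Then, with $\rho=1/L$,*
$$
\begin{aligned}
{\bf E}(k+2\Delta-\hat K)_+\le{}& Ch^{-2}\rho^{-2\ell-1}{\cal E}+T\,O(L^{-\infty})\\
&+Ch^{-2}\rho^{2m-2\ell-1}\big({\bf E}\|\hat F^{(m)}\|^2+(e+\eta)T\big).
\end{aligned}\tag{4.2}
$$
*With $\rho=w$, (4.2) holds without its second line.*

**Proof:** *Step 1: one coordinate for each peak.* Let $\Pi$ be the projection on frequencies $|\omega|\le1/2$. Draw $U_0\sim N(b,S-\Pi)$ and put $\tau_j=\tau_j(U_0)$. Let $\psi_j\in\Pi H$ be the $T$-periodization of $\psi(\cdot-\tau_j)$.

The $\tau_j$ are at least $4L$ apart modulo $T$, and $\psi$ is a Schwartz function. Hence the Gram matrix of the $\psi_j$ has absolute row sums at most one, and
$$
\sup_t\sum_j|\psi_j^{(i)}(t)|\le C_i,\qquad \sum_{j'}|\psi_{j'}^{(\ell)}(\tau_j)-\alpha\,1_{\{j'=j\}}|=O(L^{-\infty}). \tag{4.3}
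$$
In particular the map $\Psi\zeta=\sum_j\zeta_j\psi_j$ is a contraction. Given $U_0$, draw $U_1\sim N(0,\Pi-\Psi\Psi^*)$ and an independent standard normal $\zeta\in{\bf R}^J$. Then $U_1+\Psi\zeta$ has law $N(0,\Pi)$ whatever $U_0$ is, so
$$
F^\circ=U_0+U_1+\Psi\zeta\ \sim\ \Gamma .
$$

For a level $a$ with $|a|\le2\Theta$, put
$$
x_j=\theta_j(U_0)+U_1^{(\ell)}(\tau_j),\qquad z_j=(a-x_j)/\alpha .
$$
Given $(U_0,U_1)$, draw independent $\zeta_j^a$ with densities $\phi_{z_j}$. Let $\nu_a$ be the law of
$$
F^a=U_0+U_1+\Psi\zeta^a .
$$
All estimates below are uniform in $a$ and $j$.

Given $(U_0,U_1)$, noise with law $N(0,I/2)$ can be written as $\Psi\xi$ plus an independent Gaussian vector, where $\xi\sim N(0,I/2)$ in ${\bf R}^J$. Data processing, convexity of KL and (2.2) therefore give
$$
{\cal I}(\nu_a)\le CJe^{-q^2/6}=T\,O(L^{-\infty}). \tag{4.4}
$$

*Step 2: the number of true change points.* By (4.3), $\phi_z\le3\phi$ and Minkowski's inequality, $U_1+\Psi\zeta$ and $U_1+\Psi\zeta^a$ are tame. Lemmas 2(d) and 3 and (4.3) show that, with probability $1-O(L^{-\infty})$,
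$$
|\theta_j(F^\circ)-x_j-\alpha\zeta_j|\le h,\qquad|\theta_j(F^a)-x_j-\alpha\zeta_j^a|\le h .
$$
Apply Lemma 1 conditionally on $(U_0,U_1)$. Since $\alpha/(2q)=10h$,
$$
{\bf P}\{\theta_j(F^a)>a\}\le{\bf P}\{\theta_j(F^\circ)>a+9h\}+O(L^{-\infty}), \tag{4.5}
$$
$$
{\bf P}\{|\theta_j(F^a)-a|\le2h\}\le3\,{\bf P}\{|x_j+\alpha\zeta_j-a|\le3h\}+O(L^{-\infty}). \tag{4.6}
$$

Let ${\cal Z}(a,u)$ be the number of solutions of $G_{F^a}(t)=a+u$. It bounds $K(F^a+p)$ for $p$ as in (3.4). We average it over $0<u<h$, using the fact that the number of solutions of $G(t)=y$, integrated over $y$, is the total variation of $G$. There are three contributions from each cell.

- If the cell is irregular, it contributes at most $h^{-1}\int_{{\cal C}_j}|G_{F^a}'|$. By Lemma 3 and the Cauchy–Schwarz inequality, this contribution has mean $O(L^{-\infty})$.
- The cap of a regular cell contributes at most $20L^{-4\delta}/h$, and nothing unless $|\theta_j(F^a)-a|\le2h$. By (4.6), the mean contribution integrated over $a$ is $O(L^{-4\delta})=o(h)$.
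- The rest of a regular cell contains at most two solutions, and none unless $\theta_j(F^a)>a$.

We integrate (4.5) over $a$. With probability $1-O(L^{-\infty})$ we have $|\theta_j(F^\circ)|\le\Theta$, and the second moment of $\theta_j(F^\circ)$ is at most $L^C$. Hence
$$
\int_{-2\Theta}^{2\Theta}\frac1h\int_0^h{\bf E}{\cal Z}(a,u)\,du\,da\le2\sum_j\big(2\Theta+{\bf E}\theta_j(F^\circ)-9h+o(h)\big). \tag{4.7}
$$

*Step 3: choice of the level.* Let $\mu^\circ=\mu(Y^\circ)$ with $Y^\circ\sim N(b,S+I)$. This is Gaussian with mean $b$ and covariance at most $S$. The law $\Gamma$ is that of $\mu^\circ+V$, where $V$ is independent of $\mu^\circ$ and centered Gaussian with multiplier $S/(1+S)$. Thus ${\bf E}V^{(\ell)}(\tau_j(\mu^\circ))=0$, and Lemmas 2(d) and 3 give
$$
{\bf E}\theta_j(F^\circ)\le{\bf E}\theta_j(\mu^\circ)+h. \tag{4.8}
$$

Let $\chi(t)=\min(1,t_+/h)$, and define a smoothed count of the peaks of $\mu^\circ$ by
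$$
\Phi(a)=\sum_j\chi\big(\theta_j(\mu^\circ)-a-4h\big).
$$
As above,
$$
\int_{-2\Theta}^{2\Theta}{\bf E}\Phi(a)\,da\ge\sum_j\big(2\Theta+{\bf E}\theta_j(\mu^\circ)-5h-o(h)\big).
$$
Together with (4.7) and (4.8), this shows that $2{\bf E}\Phi(a)-{\bf E}{\cal Z}(a,u)$ has average at least $(6-o(1))hJ/(4\Theta)$ over $(a,u)$. We fix a pair $(a,u)$ with
$$
{\bf E}{\cal Z}\le2{\bf E}\Phi-4\Delta. \tag{4.9}
$$
This determines $p$.

*Step 4: the Sobolev constraint.* Let ${\cal A}$ be the event $\|(F^a)^{(m)}\|^2>(e+\eta)T$. By Theorem 2 and (4.4), we can couple $Y=F^a+Z$ with $Y^\circ$ so that ${\bf E}\|Y-Y^\circ\|^2=T\,O(L^{-\infty})$.

Put $e_1=\pi^{-1}\int_0^\Omega\omega^{2m}$. As $J\to\infty$, Chebyshev's inequality gives $\|Z^{(m)}\|^2/T\to e_1$ and $\|(Y^\circ)^{(m)}\|^2/T\to e+e_1$ in probability. Given $F^a$, the inner product $\langle(F^a)^{(m)},Z^{(m)}\rangle$ is nonnegative with probability at least $1/2$. So, with probability at least ${\bf P}({\cal A})/2-O(L^{-\infty})$,
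$$
\|Y^{(m)}\|^2\ge(e+e_1+2\eta/3)T,\qquad\|(Y^\circ)^{(m)}\|^2\le(e+e_1+\eta/3)T .
$$
These inequalities force $\|Y-Y^\circ\|^2\ge L^{-C}T$. Markov's inequality now gives ${\bf P}({\cal A})=O(L^{-\infty})$.

*Step 5: fixing the count.* By (4.9), ${\bf E}{\cal Z}+\Delta\le2J$. Markov's inequality gives ${\cal Z}\le{\bf E}{\cal Z}+\Delta$ with probability at least $\Delta/(2J)\ge L^{-C}$. After removing ${\cal A}$, an event of probability at least $\Delta/(4J)$ remains.

Partition this event according to the value $k$ of $K(F^a+p)$. Let $r_k$ be the probabilities of the parts and $\nu^{(k)}$ the conditional laws of $F^a$. With the complementary event there are at most $2J+2$ parts, so the chain rule gives
$$
\sum_kr_k\,{\cal I}(\nu^{(k)})\le{\cal I}(\nu_a)+\log(2J+2).
$$
Hence one of these laws, which we call $\nu$, has ${\cal I}(\nu)=T\,O(L^{-\infty})$. It satisfies (4.1), with
$$
k\le2{\bf E}\Phi-3\Delta. \tag{4.10}
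$$

*Step 6: an arbitrary estimator.* Apply Theorem 2 to $\nu$, and form $\mu^\circ$ from the $Y^\circ$ it provides. With $g=\hat F-\mu^\circ$, (2.1) gives
$$
{\bf E}\|g\|^2\le2{\cal E}+T\,O(L^{-\infty}).
$$
Also ${\bf E}\|g^{(m)}\|^2\le2{\bf E}\|\hat F^{(m)}\|^2+2(e+\eta)T$.

Let $M$ be the number of regular cells of $\mu^\circ$ with $\theta_j(\mu^\circ)>a+4h$. It is at least $\Phi$ minus the number of irregular cells. Sobolev's inequality on each cell gives
$$
\sum_j|\theta_j(F_1)-\theta_j(F_2)|^2\le C\Omega^{2\ell+2}\|F_1-F_2\|^2,\qquad F_1,F_2\in H.
$$
So $\Phi$ is a Lipschitz function of $Y^\circ$ with constant at most $L^C\sqrt J$. The Gaussian Poincaré inequality gives ${\bf Var}\,\Phi\le L^CJ$. With Lemma 3, this yields ${\bf E}({\bf E}\Phi-M)_+=T\,O(L^{-\infty})$.

Finally $\Delta\ge1$ for large $J$, so (4.10) gives
$$
k+2\Delta-\hat K\le2({\bf E}\Phi-M)+(2M-1-\hat K).
$$
Lemma 4, applied to $\mu^\circ$ and $g$, bounds the last term. Taking positive parts and expectations proves (4.2). ∎

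## §5. Smoothing splines, Pinsker's constant and geometric fidelity

To pass from (1.1) to the model of §3, replace each function $f$ by $\sqrt{n/(\sigma^2T)}\,f(t/T)$, and multiply the data by the same factor. This multiplies $\|f\|^2$ by $n/\sigma^2$ and $\|f^{(m)}\|^2$ by $nT^{-2m}/\sigma^2$. The design points become $t_i=iT/n$, and the noise variance becomes $n/T$. Put
$$
\langle g_1,g_2\rangle_n=\frac Tn\sum_ig_1(t_i)g_2(t_i).
$$

Suppose the rescaled function is $F+p$, with $F\in H$ and $p$ known. When $T/n$ is small, $\langle\cdot,\cdot\rangle_n$ agrees with the $L_2$ inner product on $H$. The data are then equivalent to $Y=F+Z$ together with independent noise. So Theorem 3 applies to every estimator based on (1.1).

For $\lambda=T^{-2m}$, the rescaled spline ${\cal S}y$ minimizes $\|y-g\|_n^2+\|g^{(m)}\|^2$. Let $A(\omega)=1/(1+\omega^{2m})$.

**Lemma 5.** *Let $F\sim\nu$ as in Theorem 3. If $T\to\infty$ and $T/n\to0$ with $L$ fixed, then*
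$$
\limsup\frac1T{\bf E}\|{\cal S}y-F-p\|^2\le\kappa^2L^{4+2\ell-4m}+\frac1\pi\int_0^\Omega(1-A)^2S+\frac1\pi\int_0^\infty A^2+O(L^{-\infty}).
$$

**Proof:** Let $\|g\|_{(i)}^2=\sum_{r\le i}\|g^{(r)}\|^2$. The quadrature error satisfies
$$
|\langle g_1,g_2\rangle_n-\langle g_1,g_2\rangle|\le(T/n)\|g_1\|_{(1)}\|g_2\|_{(1)} .
$$
Hence the form $[g_1,g_2]=\langle g_1,g_2\rangle_n+\langle g_1^{(m)},g_2^{(m)}\rangle$ satisfies $\|g\|_{(m)}^2\le C[g,g]$ for small $T/n$. The spline is characterized by $[{\cal S}y,g]=\langle y,g\rangle_n$ for all $g\in W_{m,2}$. It reproduces $p$, since $\ell<m$.

For a $T$-periodic trigonometric polynomial $X$, we have $(-1)^m(AX)^{(2m)}+AX=X$. Integration by parts shows that $[{\cal S}X-AX,g]$ consists of a quadrature error and boundary terms. Taking $g={\cal S}X-AX$ gives
$$
\|{\cal S}X-AX\|\le C\,\frac Tn\,\|X\|_{(1)}+C\sum_{i=m}^{2m-1}|(AX)^{(i)}(0)| . \tag{5.1}
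$$
For $X\sim\Gamma$, the right side has second moment $o(T)$. So the squared bias under $\Gamma$ is ${\bf E}\|(I-A)X\|^2+o(T)$, which gives the first two terms.

The same bound holds under $\nu$, up to $T\,O(L^{-\infty})$. Indeed, the bias map ${\cal B}={\cal S}-I$ satisfies $[{\cal B}F,g]=-\langle F^{(m)},g^{(m)}\rangle$, so its norm on $H$ is at most $C\Omega^m$. Under either prior ${\bf E}\|{\cal B}F\|^2={\bf E}\|{\cal B}Y\|^2-{\bf E}\|{\cal B}Z\|^2$, and the coupling of Theorem 2 applies.

For the variance, expand the noise in the real trigonometric basis that is orthonormal for $\langle\cdot,\cdot\rangle_n$. By (5.1), the frequencies below any fixed $\Omega'$ contribute at most $T\pi^{-1}\int_0^\infty A^2+o(T)$.

A basis vector $\xi$ of frequency $\omega>\Omega'$ has partial sums $(T/n)\sum_{i\le r}\xi(t_i)=O(T^{-1/2}\omega^{-1})$. Summation by parts gives $|\langle\xi,g\rangle_n|\le C\omega^{-1}\|g\|_{(1)}$, so $\|{\cal S}\xi\|\le C/\omega$. These frequencies contribute at most $CT/\Omega'$, and $\Omega'$ is arbitrary. ∎

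**Theorem 4.** *Fix $\ell\ge1$, positive $Q,\sigma,B$, and $0<\beta<1$. Consider either of the following benchmarks:*

*(a) $m\ge\ell+1$, $s=2m$ and $R_n(f)={\bf E}_f\|\tilde f_{\lambda_n}-f\|^2$;*

*(b) $m\ge\ell+3$, $s=m$ and $R_n(f)=P_n$.*

*There exist $c>0$, integers $k_n\le\beta n^{1/(2m+1)}$ and, in case (a), smoothing parameters $\lambda_n\asymp n^{-2m/(2m+1)}$, such that the following holds for all large $n$. Suppose that for every $f\in W$ with $K(f)=k_n$, an estimator $\hat f$ satisfies*
$$
{\bf E}_f\|\hat f-f\|^2\le R_n(f)+c\,n^{-2m/(2m+1)}, \tag{5.2}
$$
$$
{\bf E}_f\|\hat f^{(m)}\|^2\le B. \tag{5.3}
$$
*Then there is an $f\in W$ with $K(f)=k_n$ for which*
$$
{\bf E}_f[K(\hat f)]-k_n\ge c\,n^{1/(2m+1)},\qquad{\bf P}_f\big\{K(\hat f)-k_n\ge c\,n^{1/(2m+1)}\big\}\ge1-\beta .
$$
*If (1.4) holds, condition (5.3) can be omitted.*

**Proof:** *The parameters.* Put $\gamma=(s-1)/2-\ell$. For $|\omega|\le\Omega$, take
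$$
S=\min(|\omega|^{-s},\Lambda^s)\ \text{ in case (a)},\qquad S=\min(|\omega|^{-s}-1,\Lambda^s)\ \text{ in case (b)}.
$$
These are truncations of the prior for which the spline is Bayes and of Pinsker's least favorable prior. The remaining parameters are as follows.

| Case | $\Lambda$ | $\Omega$ | $\Theta$ | $\kappa$ |
|---|---|---|---|---|
| (b) | $L$ | $1$ | $L^{\gamma_++\delta}$ | $L^{(\gamma-2)_++6\delta}$ |
| (a), $m\ge\ell+2$ | $L$ | $L$ | $L^{\gamma_++\delta}$ | $L^{(\gamma-2)_++6\delta}$ |
| (a), $m=\ell+1$ | $L^{0.3}$ | $L^{0.22}$ | $L^{0.15+\delta}$ | $L^{0.22+6\delta}$ |

We have $\int_0^1\omega^{2\ell+2i}S\le C\Lambda^{2(\gamma-i)_+}\log\Lambda$. The integral $\int_1^\Omega\omega^{2\ell}S$ is at most one. The integral $\int_1^\Omega\omega^{2\ell+2}S$ is at most one in the first two rows and at most $\Omega$ in the third. So (3.1) holds for large $L$. Put
$$
\eta=\Lambda^{-s-1}+\kappa^2L^{4+2\ell-2s}+\Omega^{1-2s},
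$$
omitting the last term in case (b). The exponents computed below show that $\eta\to0$.

Let $J$ be the largest integer for which $T=2\pi LJ$ satisfies $(e+\eta)T^{2m+1}\le nQ/\sigma^2$. By (4.1), the prior of Theorem 3 is carried, after rescaling, by functions in $W$ with exactly $k_n=k$ change points. Since $e$ is bounded below, $k_n\le2J\le Cn^{1/(2m+1)}/L$. For fixed $L$, both $T$ and $\Delta$ have exact order $n^{1/(2m+1)}$. In case (a) we set $\lambda_n=T^{-2m}$.

*The benchmarks are nearly Bayes.* We have $R_\Gamma/T\to\pi^{-1}\int_0^\Omega S/(1+S)$. We claim that for large $n$ the prior mean of the benchmark satisfies
$$
(n/\sigma^2)\,{\bf E}R_n(f)\le R_\Gamma+C\eta T. \tag{5.4}
$$

In case (a), use Lemma 5 and the identity
$$
(1-A)^2S+A^2-\frac S{1+S}=(1+S)\Big(A-\frac S{1+S}\Big)^2 .
$$
The right side vanishes on $[1/\Lambda,\Omega]$ and is at most $\Lambda^{-s}$ on $[0,1/\Lambda]$. Also $\int_\Omega^\infty A^2\le\Omega^{1-2s}$. This gives (5.4).

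In case (b), put $r_0=m/(\pi(m+1))$ and $e_0=r_0/(2m+1)$. Direct integration gives
$$
\frac1\pi\int_0^1\frac S{1+S}\ge r_0-\Lambda^{-s-1},\qquad e\le e_0+\eta .
$$
By (1.3), $nP_n/\sigma^2=r_0\big(nQ/(\sigma^2e_0)\big)^{1/(2m+1)}$. Divided by $T$, this tends to $r_0\big((e+\eta)/e_0\big)^{1/(2m+1)}\le r_0+C\eta$. Again (5.4) follows.

*Comparison of exponents.* Once $L$ has been fixed, we choose $c$ so small that $cn^{1/(2m+1)}\le\min(\Delta,\sigma^2\eta T)$ for large $n$. Then (5.2) and (5.4) give ${\cal E}\le C\eta T$, and (5.3) gives ${\bf E}\|\hat F^{(m)}\|^2\le C(e+\eta)T$. Dividing (4.2) by $\Delta$ yields
$$
\frac{{\bf E}(k_n+2\Delta-\hat K)_+}{\Delta}\le CL^{1+3\delta}\Theta\Big(\rho^{-2\ell-1}\eta+\rho^{2m-2\ell-1}(e+\eta)\Big)+O(L^{-\infty}). \tag{5.5}
$$
For $\rho=w$, the second term in the parentheses is absent and (5.3) is not used.

We show that the right side tends to zero as $L\to\infty$. It suffices to check that its exponents of $L$ are negative at $\delta=0$, and then to fix $\delta$ small.

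In the third row of the table, take $\rho=w$. The three terms of $\eta$ give the exponents
$$
0.74-0.38m,\qquad 3.48-1.78m,\qquad 1.26-0.66m .
$$
All are negative for $m\ge2$.

In the first two rows, the largest term of $\eta$ has exponent $-s-1+2(2-\gamma)_+$. With $\rho=w$, the exponent in (5.5) is therefore
$$
\gamma_++5-2(s-\ell)\quad\text{if }\gamma<2,\qquad\qquad(\ell-\tfrac12)\gamma-(4\ell+2)\quad\text{if }\gamma\ge2 .
$$
The first expression is negative: either $s\ge\ell+4$, or $s=\ell+3$ and $\gamma\le1/2$. The second is negative exactly when (1.4) holds.

If (1.4) fails, then $\gamma>4$ and $e+\eta\le CL$. We now use (5.3) and take $\rho=1/L$. Since $2m-2\ell-1\ge2\gamma$, the two exponents in (5.5) are at most $-\gamma$ and $2-\gamma$.

In every case we can fix $L$ so large that the right side of (5.5) is below $\beta$ and $k_n\le\beta n^{1/(2m+1)}$. The left side is an average over the prior. So some $f\in W$ with $K(f)=k_n$ has
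$$
{\bf E}_f\big(k_n+2\Delta-K(\hat f)\big)_+\le\beta\Delta .
$$
This implies ${\bf E}_fK(\hat f)\ge k_n+\Delta$, and Markov's inequality gives ${\bf P}_f\{K(\hat f)<k_n+\Delta\}\le\beta$. ∎

Lowering the benchmark only strengthens hypothesis (5.2). So case (a) also applies to the risk of the best spline for each $f$.

**Corollary.** *Let $\ell\ge1$. Suppose the estimators $\hat f_n$ satisfy*
$$
\liminf_n\ \inf_{f\in W}{\bf P}_f\{K(\hat f_n)\le K(f)\}>0 ,
$$
*where $\hat f_n$ may depend on the true value of $K(f)$. Suppose also that $\sup_n\sup_{f\in W}{\bf E}_f\|\hat f_n^{(m)}\|^2<\infty$. If $m\ge\ell+1$, then*
$$
\liminf_n\ n^{2m/(2m+1)}\sup_{f\in W}\Big({\bf E}_f\|\hat f_n-f\|^2-\inf_\lambda{\bf E}_f\|\tilde f_\lambda-f\|^2\Big)>0 .
$$
*If $m\ge\ell+3$, then*
$$
\liminf_n\ P_n^{-1}\sup_{f\in W}{\bf E}_f\|\hat f_n-f\|^2>1 .
$$
*In each statement the roughness assumption can be omitted if (1.4) holds for the corresponding $s$.*

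**Proof:** Apply Theorem 4 with $\beta$ smaller than the first limit inferior. Its conclusion is then impossible for large $n$, so (5.2) fails at some $f\in W$. ∎

The cost comes from not knowing the locations of the change points. If the sign pattern of $f^{(\ell)}$ is given, we may project any estimate on the closed convex set of functions in $W$ with that pattern. This removes all false change points and does not increase the error.

If only the number $k$ is given, the nearest point of $\{g\in W:K(g)\le k\}$ has at most four times the squared error of the original estimate. So with $k$ known the optimal rate survives, and the order $n^{-2m/(2m+1)}$ of the excess risk in Theorem 4 is exact.

The constant $c$ produced by the proof is small, and we have not determined its best value. The unfavorable functions change with $n$, so there is no conflict with results for a fixed function such as those of [14, 15]. We have not decided whether Pinsker's constant is compatible with geometric fidelity when $m\le\ell+2$, nor whether the roughness bound is needed when (1.4) fails.
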